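# The Complexity of Latent Variable Representations: With a Simulator, One Scale Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) with latent variable representations are usually stated through the number of latent states or the eigendecay of a kernel, and they need the representation to be nearly exact. It has remained open which property of a representation class determines the cost of RL. We answer this question for agents with a local simulator. For every class of encoders, with unrestricted decoders and rewards, we determine the minimax query complexity at small target error $\varepsilon$, up to a fixed polynomial in itself and $1/\varepsilon$. The answer is given by a scale-sensitive dimension, and it contains a dichotomy. If the dimension is finite at a single nontrivial scale, however coarse, then for a fixed number of actions the cost is polynomial in the horizon and $1/\varepsilon$. Otherwise it is exponential in the horizon. In particular, constant misspecification places no limit on the attainable accuracy, even when the representation is unknown and no transition model is available. The proof boosts weak sign predictions into accurate value functions by using them as reward corrections in a short lookahead.

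## 1 Introduction

Reinforcement learning in a large Markov decision process (MDP) needs a way to generalize across states. Without one, even an agent with a simulator needs a number of queries exponential in the horizon (Kearns et al., 2002). Latent variable representations provide such a way. An encoder maps each state-action pair to a distribution over latent states, and a decoder generates the next state. Every Bellman backup is then linear in the output of the encoder (Agarwal et al., 2020; Ren et al., 2023).

The existing theory gives sufficient conditions for such a representation to be useful. Agarwal et al. (2020) and Uehara et al. (2022) bound its dimension. Ren et al. (2023) allow infinitely many latent states under kernel eigendecay conditions, and they pose the problem of finding the right measure of representation complexity.

The theory also asks for high accuracy. Ren et al. (2023) train their model with the evidence lower bound (ELBO), and assume that both the dynamics and the posterior are realizable. When a representation has error $\rho$, the usual guarantees stop improving at a suboptimality of order $\rho$ or $\rho\sqrt d$, multiplied by powers of the horizon (Lattimore et al., 2020; Yin et al., 2022; Amortila et al., 2024). For constant $\rho$ they are vacuous. We therefore ask:

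> *Exactly which representation classes make RL **sample-efficient**, and how **accurate** must a representation be?*

By "exactly" we mean upper and lower bounds that hold for each class separately. We give such bounds for agents that can reset a simulator to states they have already seen. Our contributions are as follows.

- We show that a representation which predicts only the sign of nearly extremal backups can be boosted to arbitrary accuracy by a short lookahead (Section 3).
- We give an algorithm whose query complexity depends on the representation class through its *margin dimension* at one scale. It needs no coverage, rank or decoder assumption (Section 3.1 and Theorem 1).
- We prove a lower bound for every class. Together the two bounds characterize the minimax complexity up to polynomials (Theorems 2 and 3).
- We deduce that arbitrary accuracy is attainable when an unknown linear representation has $\ell_1$ error below one, when the ELBO is within less than one bit of optimal, or when only a constant fraction of each transition passes through the latent variable (Corollary 2).

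These results concern queries. The algorithm is not computationally efficient, and it uses the simulator while acting.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H\ge 2$, an initial state $s_1$, rewards $r_h(s,a)\in[0,1]$, and transitions $T^*_h(\cdot|s,a)$ for $h<H$. Countability serves only to avoid measurability questions. We write $V_h^*$ for the optimal value function. The *backup* of $D:\mathcal S\to\mathbb R$ is
$$T_h^*D(s,a)=\mathbb E_{s'\sim T_h^*(\cdot|s,a)}[D(s')].$$

An agent plays one episode with a *local simulator*. Before each action it may make queries $(h,s,a)$, where $s$ is a state it has already observed at step $h$. Each query returns an independent draw from $T_h^*(\cdot|s,a)$. The rewards at observed states are known. The agent is *$\varepsilon$-optimal* if its expected return is at least $V_1^*(s_1)-\varepsilon$. Throughout, $\varepsilon\in(0,1)$.

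### 2.2 Latent Variable Representations

An *encoder* assigns a distribution $p(\cdot|x)$ on a measurable latent space $\mathcal Z$ to each input $x$ in a set $\mathcal X$. Let $\Phi$ be any nonempty class of encoders.

**Definition 1 (Representation).** An MDP is *represented by $\Phi$* if each pair $(s,a)$ carries an observed input $x_h(s,a)\in\mathcal X$, and for every $h<H$ there are $p_h\in\Phi$ and a decoder $p'_h$ such that
$$T_h^*(s'|s,a)=\int_{\mathcal Z}p'_h(s'|z)\,p_h(dz\,|\,x_h(s,a)).$$

Taking $x_h(s,a)=(s,a)$ gives the factorization of Ren et al. (2023). The agent knows $\Phi$ but not $p_h$. The decoders and rewards are arbitrary.

We let $N(\Phi,A,H,\varepsilon)$ be the least $t$ such that some agent makes at most $t$ queries and is $\varepsilon$-optimal in every MDP represented by $\Phi$. The worst case includes the choice of state space and input maps.

## 3 Weak Representations as Reward Corrections

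Consider the function class
$$\mathcal G=\Big\{x\mapsto\int w(z)\,p(dz|x)\ :\ p\in\Phi,\ w:\mathcal Z\to[-1,1]\text{ measurable}\Big\}.$$
In a represented MDP, the backup of any $D:\mathcal S\to[-1,1]$ equals $g(x_h(s,a))$ for some $g\in\mathcal G$.

**Definition 2 (Margin Dimension).** For $\theta\in(0,1]$, let $\dim_\theta(\Phi)$ be the supremum of all $n$ for which there are inputs $x_1,\dots,x_n$ with the following property. For every $\sigma\in\{\pm1\}^n$, some $g\in\mathcal G$ satisfies $\sigma_ig(x_i)\ge\theta$ for all $i$.

This is the fat-shattering dimension of $\mathcal G$ (Kearns & Schapire, 1994) with all witness levels set to zero. It is nonincreasing in $\theta$. For $\theta$ near one, it counts the inputs that can be routed almost deterministically to two destinations in every possible way. Regression to accuracy $\varepsilon$ requires a finite dimension at scales of order $\varepsilon$. We will need only one scale, such as $\theta=0.99$.

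**Weak Prediction.** A finite $\dim_\theta(\Phi)$ lets us predict the sign of $g$ where $|g|\ge\theta$. Multiplying the predicted sign by $(1-\theta)/2$ approximates $g$ with error at most $(1+\theta)/2$. This is barely better than predicting zero.

Lemma 2 makes this precise with $\tau=\theta^{1/5}<1$. From a list $u$ of unlabeled inputs, it builds a finite set $\mathcal F(u)$ of functions. For each $g\in\mathcal G$, one of them is likely to be within $\tau$ of $g$ on most inputs.

**Boosting by Lookahead.** Fix steps $h,\dots,h+k\le H$ and a terminal function $V$ with $|V|\le R$. For $\mathbf f=(f_0,\dots,f_{k-1})$, define
$$\mathcal TV(s)=\max_\pi\mathbb E_\pi\Big[\sum_{i<k}r_{h+i}+V(s_{h+k})\,\Big|\,s_h=s\Big],\tag{1}$$
$$U^{\mathbf f}(s)=\max_\pi\mathbb E_\pi\Big[\sum_{i<k}\big(r_{h+i}+R\tau^{k-1-i}f_i(x_{h+i})\big)\,\Big|\,s_h=s\Big].\tag{2}$$
Here rewards and inputs are evaluated along the trajectory, and both expectations use the true dynamics. Problem (2) has no terminal value, so the agent can evaluate it with the simulator without knowing $V$.

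Choose the $f_i$ backwards, each as a weak prediction of the backup of the current difference between the two problems. Every step shrinks this difference by the factor $\tau$. Thus $k$ weak predictors represent $\mathcal TV$ with error $R\tau^k$ (Lemma 3).

### 3.1 Reinforcement Learning with Weak Representations

**Parameterization of the Value Function.** Let $k<H$. Divide the horizon into blocks that start at $h_b=1+bk$, for $b=0,\dots,B$, where $B=\lceil H/k\rceil-1$. For $b<B$, let $\mathcal T_b$ be the operator (1) of block $b$.

A *candidate* $\mathbf f=(f_{b,i})_{b<B,\,i<k}$ defines $V_b^{\mathbf f}$ by (2) on block $b$, with $R=H$. On the last block we set $V_B^{\mathbf f}=V^*_{h_B}$, which is itself a lookahead of at most $k$ steps. The residuals of the candidate are
$$\mathcal E_b^{\mathbf f}=V_b^{\mathbf f}-\mathcal T_bV_{b+1}^{\mathbf f},\qquad b<B.$$

**Planning and Exploration.** Each of $V_b^{\mathbf f}$ and $\mathcal T_bV_{b+1}^{\mathbf f}$ is the optimal value of a problem with known rewards and at most $2k$ steps. Lemma 5 estimates such values for all candidates from one set of queries.

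In block $b$, the policy $\pi^{\mathbf f}$ estimates the optimal action values with terminal function $V^{\mathbf f}_{b+1}$ and acts greedily. The last block has no terminal function. The estimates are fresh at each step and have expected maximum error at most $\alpha/2$. So $\pi^{\mathbf f}$ is a randomized Markov policy that loses at most $\alpha$ per step in that problem.

No separate assumption is needed for exploration. Applying the boosting argument to indicator functions shows that only a bounded number of disjoint sets can each be reached with noticeable probability (Lemma 4).

**The Complete Algorithm.** Algorithm 1 repeatedly selects the most optimistic candidate whose residuals are rarely large under the earlier policies. The candidate set is rebuilt in each round, because no fixed finite set need be adequate on all inputs. The parameters are given in Appendix B.1.

---

**Algorithm 1: Optimistic Elimination with Boosted Lookahead**

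1. Let $\pi_0$ be the uniform policy.
2. **For** $t=1,\dots,M$:
   1. For $b<B$, let $\nu_b$ be the law of $s_{h_b}$ under a policy drawn uniformly from $\pi_0,\dots,\pi_{t-1}$. Put $\mu_0=\nu_0$. For $1\le b<B$, let $\mu_b$ be the equal mixture of $\nu_b$ and the law reached from $\nu_{b-1}$ by $k$ uniform actions.
   2. For $b<B$ and $i<k$, draw a list $u_{b,i}$ of $n$ inputs at step $h_b+i$. Each input comes from a separate rollout that starts from $\mu_b$ and takes uniform actions. The candidates are all $\mathbf f$ with $f_{b,i}\in\mathcal F(u_{b,i})$.
   3. Draw $m$ fresh states from each $\nu_b$. For every candidate, estimate $V_0^{\mathbf f}(s_1)$, and $\mathcal E_b^{\mathbf f}$ at these states, to accuracy $\alpha$.
   4. Discard $\mathbf f$ if, for some $b$, more than a $2\beta$ fraction of its estimated residuals exceed $4\alpha$.
   5. Let $\mathbf f_t$ be the surviving candidate with the largest estimate of $V_0^{\mathbf f}(s_1)$, and set $\pi_t=\pi^{\mathbf f_t}$. If none survives, set $\pi_t=\pi_0$.
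3. Estimate the returns of $\pi_1,\dots,\pi_M$ to accuracy $\varepsilon/8$ by simulation, and **play** the best.

---

## 4 Theoretical Analysis

Below, $c\in(0,1)$ and $C$ denote absolute constants. All proofs are in Appendix B.

**Theorem 1 (Upper Bound).** For every $\Phi$, every $\theta\in(0,1)$ and every finite $d\ge\max\{1,\dim_\theta(\Phi)\}$,
$$N(\Phi,A,H,\varepsilon)\le\Big(\frac{dH}{\varepsilon}\Big)^{C}A^{\,C\left(1+\frac{\log(H/\varepsilon)}{\log(1/\theta)}\right)}.\tag{3}$$

**Theorem 2 (Lower Bound).** Let $\Phi$ be any class with $\dim_\theta(\Phi)\ge n$. If $L\in\{1,\dots,H-1\}$ and $\theta^L>4\varepsilon$, then
$$N(\Phi,A,H,\varepsilon)\ge c\min\{A^L,\ n^{1/4}/A\}-1.$$

The two bounds balance generalization against search. A deeper search lets the agent work at a coarser scale, where the dimension is smaller. The point of balance determines the complexity.

**Theorem 3 (Characterization).** Let $\varepsilon\le1/(16H)$. Let $k^*$ be the least $k\in\{1,\dots,H\}$ such that
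$$\dim_{\varepsilon^{1/k}}(\Phi)\le A^k,$$
and let $k^*=H$ if there is none. Then, for every $\Phi$,
$$c\,A^{(k^*-5)/4}-1\ \le\ N(\Phi,A,H,\varepsilon)\ \le\ \big(A^{k^*}/\varepsilon\big)^C.$$

**Corollary 1 (Dichotomy).** Fix $\Phi$ and $A$. If $\dim_\theta(\Phi)<\infty$ for some $\theta<1$, then $N$ is bounded by a polynomial in $H$ and $1/\varepsilon$. Otherwise $N\ge cA^{H-1}-1$ for all $H$ and all $\varepsilon<1/4$.

The familiar complexity measures are upper bounds on the margin dimension.

**Proposition 1.** Let $\Phi$ be finite.

(a) If $|\mathcal Z|=d$, then $\dim_\theta(\Phi)=O(d+\log|\Phi|)$ for every $\theta$.

(b) If all $p(\cdot|x)$ have densities of $L_2(\mu)$ norm at most one, for a finite measure $\mu$, then
$$\dim_\theta(\Phi)\le\mu(\mathcal Z)\big(1+\sqrt{2\log|\Phi|}\big)^2/\theta^2 .$$

*Remark 1.* The normalization and kernel regularity conditions of Ren et al. (2023) imply the hypothesis of (b). With a simulator, neither their eigendecay conditions nor their finite decoder class is needed for a polynomial bound.

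Theorem 1 also covers classes whose dimension is infinite at all fine scales.

**Corollary 2 (Weak Representations Suffice).** Let $\mathcal H$ be a known class of functions $\mathcal S\times\mathcal A\to\{\pm1\}$ with VC dimension at most $d$, where $d\ge1$, and let $\theta\in(0,1)$. Suppose that for each $h$ and each $D:\mathcal S\to[-1,1]$, some member of $\mathcal H$ equals the sign of $T_h^*D$ wherever $|T_h^*D|\ge\theta$. Then the number of queries in (3) suffices for $\varepsilon$-optimality.

In particular, let $\Psi$ be a known finite class of feature maps into $\mathbb R^{d_0}$, or of encoders with $d_0$ latent states. The conclusion holds with $d=O(d_0+\log|\Psi|)$ if any one of the following conditions holds at all $(h,s,a)$.

(a) **Misspecified linear MDP.** For some $\phi_h\in\Psi$ and some vector $\psi_h$ of finite signed measures,
$$\|T_h^*(\cdot|s,a)-\langle\phi_h(s,a),\psi_h\rangle\|_1\le\rho,\qquad 0<\rho<1 .$$
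Take $\theta=\sqrt\rho$.

(b) **Inexact variational learning.** For some encoder in $\Psi$, some decoder and some variational distribution,
$$\mathbb E_{s'\sim T_h^*(\cdot|s,a)}\big[\log T_h^*(s'|s,a)-\mathrm{ELBO}_h(s,a,s')\big]\le\Delta<\log2 .$$
Take any $\theta\in(0,1)$ with $\mathrm{kl}\big(\frac{1+\theta}2\,\|\,\frac12\big)>\Delta$, where $\mathrm{kl}$ is the binary relative entropy.

(c) **Partial bottleneck.** For some $\lambda\in(0,1]$, we have $T_h^*=\lambda T_h+(1-\lambda)T_h'$, where $T_h$ has an encoder in $\Psi$ and $T_h'$ is an arbitrary transition kernel. Take $\theta=1-\lambda/2$.

*Remark 2 (Sharpness).* The tolerance in (a) depends on neither $d_0$, $H$ nor $\varepsilon$, and the resulting exponent of $A$ has the right order. To see this, let $\mathcal X=\mathbb N$ and $\mathcal Z=\{\pm1\}$, and let $\Phi$ contain all encoders whose means lie in $[-\rho,\rho]$. Every MDP represented by $\Phi$ is within $\ell_1$ distance $\rho$ of a rank-one MDP. Since $\dim_\rho(\Phi)=\infty$, Theorem 2 gives $N\ge cA^L-1$ whenever $L<H$ and $\rho^L>4\varepsilon$.

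At $\rho=1$ this bound is exponential in $H$. The transitions are then at most twice the rank-one kernel pointwise, so they are within relative entropy $\log2$ of it. Hence the thresholds in (a) and (b) cannot be raised.

*Remark 3 (The Simulator Is Needed).* Corollary 2 fails for ordinary episodic interaction. Suppose the second state is uniform on a huge set. Each such state has a secret action that leads to reward with probability $(1+\rho)/2$, against $(1-\rho)/2$ for the other actions. Condition (a) holds with $d_0=1$. Yet, given any fixed number of episodes, an agent loses nearly $\rho/2$ or more once the set is large enough.

## 5 Related Work

**Complexity measures.** Low Bellman rank (Jiang et al., 2017) and coverability (Xie et al., 2023) lead to efficient exploration when an accurate function class is given. The decision-estimation coefficient (Foster et al., 2021) gives upper and lower bounds that differ by the cost of estimating the model. That cost can be infinite for the classes studied here. Jia et al. (2023) characterize learning with a generative model for *policy* classes, where the benchmark is the best policy in the class. We treat *representation* classes and compete with the optimal policy.

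**Local simulators.** The closest general guarantee is that of Mhammedi et al. (2024), who show that coverability and realizability of $Q^*$ suffice with a local simulator. Our elimination loop follows theirs and that of Jiang et al. (2017). We assume neither property. Approximate forms of both are derived from one scale of the margin dimension.

**Misspecification.** Lattimore et al. (2020) and Yin et al. (2022) obtain error floors that are amplified by $\sqrt d$. Amortila et al. (2024) remove the amplification under coverage, but a floor remains. The lower bounds of Du et al. (2020) do not conflict with Corollary 2, because they measure error on value functions or on single transition probabilities.

Rakhsha et al. (2022) showed that a sufficiently accurate approximate model can be corrected through rewards, so that value iteration converges to the true values. Their scheme needs a model, and its analysis applies the true kernel at every state. Equation (2) is a related splitting with the roles reversed: the true dynamics drive the lookahead, and the weak predictor supplies the correction. Brukhim et al. (2022) boost policies under coverage and policy completeness conditions.

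**Tools.** The weak predictors come from one-inclusion graphs (Haussler et al., 1994; Bartlett & Long, 1998; Alon et al., 2021). Enumerating the labelings of an unlabeled sample follows Hopkins et al. (2022). Lemma 5 is a multilevel Monte Carlo argument (Giles, 2008; Beck et al., 2023; Syed & Wang, 2023). The lower bound combines a rich-observation combination lock (Krishnamurthy et al., 2016) with the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012).

## 6 Conclusion

With a local simulator, the margin dimension characterizes the query complexity of latent variable representations up to polynomials. For a fixed number of actions, finiteness at one nontrivial scale is necessary and sufficient for polynomial complexity. A coarse representation therefore raises the degree of the polynomial without limiting the final accuracy. We have not optimized the exponents. It remains open which classes admit a computationally efficient version of the algorithm.

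## A Technical Backgrounds

A *partial concept* is a map $\mathcal X\to\{-1,+1,*\}$. A class of partial concepts shatters a set if it realizes every $\pm1$ pattern on that set. Apart from standard inequalities, we use only the following known result.

**Lemma 1 (Haussler et al., 1994; Alon et al., 2021).** Suppose a class of partial concepts shatters no set of more than $d$ points. Then there is a deterministic rule that maps any $n$ points with labels in $\{-1,+1,*\}$ to a function $\hat\sigma:\mathcal X\to\{\pm1\}$ and has the following property. If $x_1,\dots,x_n,x$ are i.i.d. and the labels are given by a concept $\chi$ in the class, then
$$\Pr\big(\chi(x)\ne *\ \text{ and }\ \hat\sigma(x)\ne\chi(x)\big)\le\frac d{n+1}.$$

The rule discards the points labeled $*$. On the remaining points together with $x$, it runs the one-inclusion predictor for the $\pm1$ patterns that the class realizes there. This makes at most $d$ leave-one-out mistakes on any $n+1$ points, and exchangeability gives the bound.

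## B Main Proof

### B.1 Proof for the Upper Bound

We may assume $\theta\ge\varepsilon/H$. Indeed, raising $\theta$ to this value does not increase the dimension, and it at most doubles the exponent in (3). Put $\tau=\theta^{1/5}$ and $J=\lceil1/\theta\rceil\le2H/\varepsilon$.

**Lemma 2 (Weak Predictors).** From each list $u\in\mathcal X^n$ one can construct a set $\mathcal F(u)$ of at most $3^{nJ}$ functions $\mathcal X\to[-1,1]$ with the following property. For each $g\in\mathcal G$ there is a selection $f_{g,u}\in\mathcal F(u)$ such that, for every countably supported distribution $\mu$,
$$\Pr_{u\sim\mu^n,\ x\sim\mu}\big(|f_{g,u}(x)-g(x)|>\tau\big)\le Jd/n .$$

*Proof.* Associate with each $g\in\mathcal G$ the partial concept that equals $\operatorname{sign}g$ where $|g|\ge\theta$, and equals $*$ elsewhere. These concepts shatter at most $d$ points, so Lemma 1 applies.

Suppose $\theta>1/25$. Let $\mathcal F(u)$ consist of the functions $\frac{1-\theta}2\hat\sigma$ obtained from all $3^n$ labelings of $u$, and select the labeling given by $g$. If $|g(x)|<\theta$, or if $\hat\sigma(x)=\operatorname{sign}g(x)$, the error is at most $(1+\theta)/2$. We have $(1+\theta)/2\le\theta^{1/5}$ at $\theta=1/25$ and at $\theta=1$, and hence in between by concavity.

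Suppose $\theta\le1/25$. Let $y_j=-1+(2j-1)/J$ for $j=1,\dots,J$, and note that $(g-y_j)/2\in\mathcal G$. Let $\mathcal F(u)$ consist of all averages $J^{-1}\sum_j\hat\sigma_j$ of $J$ outputs of the rule. Select for $\hat\sigma_j$ the labeling given by $(g-y_j)/2$. Except with probability $Jd/n$, we have $\hat\sigma_j(x)=1$ whenever $y_j\le g(x)-2\theta$, and $\hat\sigma_j(x)=-1$ whenever $y_j\ge g(x)+2\theta$. The average is then within $2\theta+1/J\le3\theta\le\tau$ of $g(x)$. ∎

**Lemma 3 (Boosting by Lookahead).** Consider (1) and (2) with any rewards and with $|V|\le R$. Let $\mu$ be a distribution of $s_h$. For $i<k$, let $u_i$ be a list of $n$ i.i.d. inputs at step $h+i$, generated from $\mu$ by uniform actions, with the lists independent. Then one can select $f_i\in\mathcal F(u_i)$, as functions of the lists, so that
$$\mathbb E_u\,\mathbb E_{s\sim\mu}\big(|\mathcal TV(s)-U^{\mathbf f}(s)|-R\tau^k\big)_+\le\frac{2RkA^kJd}{n}.$$

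*Proof.* Let $V_i$ and $U_i$ be the optimal values of problems (1) and (2) from step $h+i$, so that $V_k=V$ and $U_k=0$. Put
$$R_i=R\tau^{k-i},\qquad e_i=(|V_i-U_i|-R_i)_+ .$$
Then $e_k=0$.

Suppose $f_{i+1},\dots,f_{k-1}$ have been chosen. Let $D$ be $(V_{i+1}-U_{i+1})/R_{i+1}$, clipped to $[-1,1]$. Its backup is given by some $g_i\in\mathcal G$, which depends only on $u_{i+1},\dots,u_{k-1}$. Choose $f_i=f_{g_i,u_i}$.

The reward correction at this step is $R_{i+1}f_i$. Writing $x=x_{h+i}(s,a)$, we obtain
$$|V_i-U_i|(s)\le\max_a\Big[T^*_{h+i}e_{i+1}(s,a)+R_{i+1}|g_i(x)-f_i(x)|\Big].$$
Since $\tau R_{i+1}=R_i$, it follows that
$$e_i(s)\le\sum_a\Big[T^*_{h+i}e_{i+1}(s,a)+2R\,\mathbf 1\{|g_i(x)-f_i(x)|>\tau\}\Big].$$

Let $\bar e_i$ be the mean of $e_i$ over the lists and an independent uniform rollout from $\mu$. The function $g_i$ is independent of $u_i$, so Lemma 2 gives $\bar e_i\le A(\bar e_{i+1}+2RJd/n)$. Iterating this inequality proves the claim. ∎

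**Lemma 4 (Few Disjoint Sets Are Reachable).** Let $\eta\in(0,1)$, $\tau^k\le\eta/8$ and $h+k\le H$. Let $E_1,\dots,E_K\subseteq\mathcal S$ be disjoint. Suppose that for each $j$, some policy started from some state $s^j$ at step $h$ lies in $E_j$ at step $h+k$ with probability at least $\eta$. Then
$$K\le K_0:=\Big\lceil\frac{4n_0Jk}{p^2}\Big\rceil,\qquad\text{where}\quad p=\frac{\eta}{32A^k},\quad n_0=\Big\lceil\frac{256\,kA^kJd}{\eta p}\Big\rceil .$$

*Proof.* Let $\xi_1,\dots,\xi_K$ be independent Bernoulli$(p)$ variables, and let $V=\sum_j\xi_j\mathbf 1_{E_j}$. Use zero rewards and $R=1$ in (1).

If $\xi_j=1$, then $\mathcal TV(s^j)\ge\eta$. In all cases, $\mathcal TV(s^j)$ is at most $A^k$ times the mean of $V$ under uniform actions from $s^j$. Markov's inequality therefore gives
$$\Pr\big(\mathcal TV(s^j)>\eta/4\mid\xi_j=0\big)\le4A^kp/\eta=1/8 .$$

Apply Lemma 3 with $\mu$ uniform on $s^1,\dots,s^K$, using lists of length $n_0$ drawn independently of $\xi$. By Markov's inequality again,
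$$\frac1K\sum_j\Pr\big(|\mathcal TV-U^{\mathbf f}|(s^j)>\eta/4\big)\le\frac8\eta\cdot\frac{2kA^kJd}{n_0}\le\frac p{16}.$$

Put $Y_j=\mathbf 1\{U^{\mathbf f}(s^j)>\eta/2\}$. Averaged over $j$, we have $\Pr(Y_j=1\mid\xi_j=1)\ge15/16$ and $\Pr(Y_j=1\mid\xi_j=0)\le3/16$. Hence
$$\mathbb E\sum_j(\xi_j-p)Y_j\ge\tfrac34Kp(1-p)\ge Kp/2 .$$

Given the lists, the vector $Y$ lies in a fixed set of at most $3^{n_0Jk}$ binary vectors. For each vector in this set, the sum is centered and sub-Gaussian with variance proxy $K/4$. The maximal inequality bounds the same expectation by $\sqrt{Kn_0Jk}$. Comparing the two bounds gives $K\le4n_0Jk/p^2$. ∎

**Proof of Theorem 1.** Set
$$\alpha=\frac{\varepsilon}{32H},\qquad\eta=\frac{\varepsilon}{24H^3},\qquad k=\Big\lceil\frac{\log(8/\eta)}{\log(1/\tau)}\Big\rceil=O\Big(1+\frac{\log(H/\varepsilon)}{\log(1/\theta)}\Big).$$
Then $\tau^k\le\eta/8$ and $H\tau^k\le\alpha$. If $k\ge H$, act greedily on the estimates of Lemma 5 for the full horizon. This is $\varepsilon$-optimal with $A^{17H}\operatorname{poly}(H/\varepsilon)$ queries, which proves (3).

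Now let $k<H$. Run Algorithm 1 with $K_0$ from Lemma 4 and
$$M=H(K_0+1),\qquad\beta=\frac{\eta}{3M^2},\qquad\kappa=\frac{\alpha\beta}{4A^k},\qquad\delta=\frac{\varepsilon}{16HM},$$
$$n=\Big\lceil\frac{2H^2kA^kJd}{\kappa\delta}\Big\rceil,\qquad m=\Big\lceil\frac{nJH\log3+\log(4H/\delta)}{2\beta^2}\Big\rceil .$$

There are at most $3^{nJH}$ candidates in each round. All lookahead values are bounded in absolute value by $2H^2$, and $|\mathcal E_b^{\mathbf f}|\le3H^2$. The quantities $M,n,m,1/\alpha$ and $1/\delta$ are polynomial in $d,H,1/\varepsilon$ and $A^k$. By Lemma 5, so is the total number of queries, including those made while executing policies. It remains to prove $\varepsilon$-optimality.

*Step 1: good events.* Fix a round and condition on the earlier rounds. Apply Lemma 3 in each block $b<B$, with $V=V^*_{h_{b+1}}$, $R=H$ and $\mu=\mu_b$. This selects a candidate $\mathbf f^*$. Put
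$$e_b=\big(|V_b^{\mathbf f^*}-V^*_{h_b}|-\alpha\big)_+,$$
so that $e_B=0$. Each of the following events fails with probability at most $\delta$.

- For every $b<B$, $\mathbb E_{\mu_b}[e_b]\le\kappa$. This follows from Lemma 3 and Markov's inequality.
- For all candidates and blocks, the empirical frequencies of $\{\mathcal E_b^{\mathbf f}>3\alpha\}$ and $\{\mathcal E_b^{\mathbf f}>5\alpha\}$ are within $\beta$ of their $\nu_b$-probabilities. This follows from Hoeffding's inequality, since the $m$ states are independent of the lists.
- All estimates of residuals and initial values are accurate to $\alpha$. This follows from Lemma 5.

We also run the final evaluation with failure probability $\delta$. All these events hold together with probability at least $1-\varepsilon/(4H)$, and we assume them from now on.

*Step 2: optimism.* We have $V^*_{h_b}=\mathcal T_bV^*_{h_{b+1}}$. The law of $k$ steps of any policy is dominated by $A^k$ times the law under uniform actions. Therefore
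$$|\mathcal E_b^{\mathbf f^*}(s)|\le2\alpha+e_b(s)+A^k\,\mathbb E_{\rm unif}\big[e_{b+1}(s_{h_{b+1}})\mid s_{h_b}=s\big].$$
By the definition of the mixtures $\mu_b$, the last two terms have total $\nu_b$-mean at most $4A^k\kappa=\alpha\beta$. Thus $\nu_b(\mathcal E_b^{\mathbf f^*}>3\alpha)\le\beta$, and $\mathbf f^*$ survives.

Since $\mu_0$ is the point mass at $s_1$, we also have $V_0^{\mathbf f^*}(s_1)\ge V_1^*(s_1)-2\alpha$. The selected candidate therefore satisfies
$$V_0^{\mathbf f_t}(s_1)\ge V_1^*(s_1)-4\alpha.\tag{4}$$

*Step 3: small residuals imply a good policy.* Let $\omega_{t,b}$ be the law of $s_{h_b}$ under $\pi_t$, and let $F_{t,b}=\{\mathcal E_b^{\mathbf f_t}>5\alpha\}$. Telescoping over the blocks gives
$$V_0^{\mathbf f_t}(s_1)-V_1^{\pi_t}(s_1)\le\sum_{b<B}\mathbb E_{\omega_{t,b}}\big[\mathcal E_b^{\mathbf f_t}\big]+H\alpha .$$
Call round $t$ *successful* if $\omega_{t,b}(F_{t,b})\le2\eta$ for every $b<B$. By (4), the policy of a successful round has suboptimality at most
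$$4\alpha+6H\alpha+6H^3\eta\le\varepsilon/2 .$$

*Step 4: some round is successful.* Since $\mathbf f_t$ survives, $\nu_b(F_{t,b})\le3\beta$ in round $t$. It follows that
$$\omega_{j,b}(F_{t,b})\le3\beta M\qquad\text{for all }0\le j<t.\tag{5}$$

Suppose no round is successful. Then some block $b$ has a set $I$ of more than $K_0$ rounds with $\omega_{t,b}(F_{t,b})>2\eta$. This block is not $b=0$, because all the $\omega_{j,0}$ coincide and (5) applies.

For $t\in I$, put
$$E_t=F_{t,b}\setminus\bigcup_{t'\in I,\ t'>t}F_{t',b}.$$
These sets are disjoint, and (5) gives $\omega_{t,b}(E_t)\ge2\eta-3\beta M^2=\eta$. So each $E_t$ is reached with probability at least $\eta$ from some state at step $h_{b-1}$. This contradicts Lemma 4.

The policy that is played is therefore $3\varepsilon/4$-optimal on the good events. Their failure costs at most $\varepsilon/4$ in expectation. ∎

### B.2 Proof for the Lower Bound

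**Proof of Theorem 2.** Consider an agent that makes at most $t$ queries, where
$$t+1\le c\min\{A^L,\ n^{1/4}/A\}.$$
We show that it is not $\varepsilon$-optimal. We take $c\le1/64$ small enough that $n\ge c^{-4}$ exceeds the absolute constants needed below.

If $A^L>n^{1/4}$, decrease $L$ to the largest integer with $A^L\le n^{1/4}$. This integer is positive, and all hypotheses are preserved. So we may assume $L\le\log_2n$. Put $m=64A(t+1)\le n^{1/4}$.

*Step 1: a random MDP.* Identify a shattered set of inputs with $[n]$. For each $\sigma\in\{\pm1\}^n$, fix $p_\sigma$ and $w_\sigma$ whose function $g_\sigma\in\mathcal G$ satisfies $\sigma(x)g_\sigma(x)\ge\theta$ on $[n]$. Draw $\sigma_1,\dots,\sigma_L$ independently and uniformly.

At steps $h\le L$, a state is a tuple $s\in[n]^A$, with input $x_h(s,a)=s_a$ and zero reward. We define two laws on such states.

- Under $\mathsf{Bad}_h$, the entries are independent and uniform on $\sigma_h^{-1}(-1)$.
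- Under $\mathsf{Good}_h$, one uniformly chosen position, called the *key*, is instead uniform on $\sigma_h^{-1}(+1)$.

If one of these preimages is empty, replace it by $[n]$ and call the instance degenerate. This has probability at most $L2^{1-n}\le1/8$.

At step $L+1$, the laws $\mathsf{Good}_{L+1}$ and $\mathsf{Bad}_{L+1}$ are point masses on two states with rewards one and zero. Any later transitions lead to a fixed state with zero reward. Unspecified inputs are fixed arbitrarily.

At step $h\le L$, use the encoder $p_{\sigma_h}$. Decode $z$ to $\mathsf{Good}_{h+1}$ with probability $(1+w_{\sigma_h}(z))/2$, and to $\mathsf{Bad}_{h+1}$ otherwise. The MDP is then represented by $\Phi$, and
$$T_h^*(\cdot|s,a)=\frac{1+g_{\sigma_h}(s_a)}2\,\mathsf{Good}_{h+1}+\frac{1-g_{\sigma_h}(s_a)}2\,\mathsf{Bad}_{h+1}.\tag{6}$$
Finally, draw $s_1\sim\mathsf{Good}_1$.

Let $\Gamma_h$ be the mean of $V_h^*$ under $\mathsf{Good}_h$ minus its mean under $\mathsf{Bad}_h$. Then $\Gamma_{L+1}=1$. By (6), the optimal action value at step $h$ is a constant plus $g_{\sigma_h}(s_a)\Gamma_{h+1}/2$. In a nondegenerate instance this gives $\Gamma_h\ge\theta\Gamma_{h+1}$, and a first action other than the key loses at least $\theta^L$.

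It therefore suffices to show that the first action is the key with probability at most $5/8$. The expected loss is then at least $(3/8-1/8)\theta^L>\varepsilon$.

*Step 2: reduction to independent entries.* The magnitudes of $g_\sigma$ may carry information about $\sigma$. This step shows that the agent cannot exploit it.

Round $|g_\sigma|$ up to a multiple of $1/m$, keeping the sign, and call the result $\tilde g_\sigma$. Using $\tilde g_\sigma$ in (6) changes the law of $t$ queries by at most $t/(2m)\le1/256$ in total variation.

Regard $s_1$ and each returned state as a separate *node*. A node is good or bad according to the component of (6) that produced it. A query at a repeated state is attributed to its first node.

The rounded experiment can be generated from one list per step. The list for step $h$ consists of pairs $(x,\tilde g_{\sigma_h}(x))$ with i.i.d. uniform $x$. To fill an entry of a new node, read the list until a pair with the required sign appears. Show $x$ to the agent, and store the second coordinate as the hidden *bias* of that entry. A query at an entry with bias $y$ produces a good node with probability $(1+y)/2$. Abort if more than $m$ pairs are needed from some list.

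Apply Lemma 6 with $q=\lceil n^{3/8}\rceil$ to each of the $L$ independent lists. The total relative entropy is at most $3Ln^{-1/8}\log(2n)$. By Pinsker's inequality, for large $n$ we may replace the lists by mixtures of the *ideal* lists of that lemma, at a cost of $1/32$ in total variation. Fix the mixture components.

With ideal lists, filling an entry reads two pairs on average. There are at most $A(t+1)$ entries, so the probability of aborting is at most $2A(t+1)/m=1/32$. At this further cost, we remove the limit on list length.

In the resulting experiment, every entry shows an independent uniform input, whatever sign it requires. Given that input and sign, its bias is drawn independently from a fixed law on values of that sign.

*Step 3: the key is hidden.* Give every node at a step $h\le L$ an independent uniform key. The key of a bad node has no effect.

Couple the experiment with a null experiment in which the root is bad. The two experiments share the agent's randomness, the keys, the inputs, a positive and a negative bias for each entry, and a uniform variable for each query. An entry uses its positive bias exactly when it is the key of a good node. A child is good when its uniform variable is at most $(1+y)/2$, where $y$ is the bias of the queried entry.

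By induction, a node that is good in the null experiment is good in both. A child can have different types in the two experiments only if its parent does and the query used the parent's key. The agent's views agree until a node at step $L+1$ has different types. In the null experiment, such a node has $L$ bad ancestors and was reached through all of their keys.

The keys of bad nodes remain independent and uniform given the whole null run. So the views differ with probability at most $tA^{-L}\le1/64$. For the same reason, the first action in the null experiment equals the root's key with probability $1/A\le1/2$.

In the original experiment, the first action is therefore the key with probability at most
$$\tfrac12+\tfrac1{64}+\tfrac1{32}+\tfrac1{32}+\tfrac1{256}<\tfrac58 .\qquad∎$$

### B.3 Proof for the Characterization and Its Consequences

**Proof of Theorem 3.** If $k^*<H$, apply Theorem 1 with $\theta=\varepsilon^{1/k^*}$ and $d=A^{k^*}$. Since $H\le1/\varepsilon$, we have $\log(H/\varepsilon)/\log(1/\theta)\le2k^*$, which gives the upper bound. If $k^*=H$, use Lemma 5 on the full horizon.

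The lower bound is trivial for $k^*\le2$. Otherwise put $k=k^*-1$ and $\theta=\varepsilon^{1/k}$, so that $\dim_\theta(\Phi)>A^k$. For $L=\lfloor k/2\rfloor$ we have $\theta^L\ge\sqrt\varepsilon>4\varepsilon$. Theorem 2 with $n=A^k$ gives $N\ge cA^{k/4-1}-1$. ∎

**Proof of Corollary 1.** The first case is Theorem 1. In the second case, apply Theorem 2 with $L=H-1$, with $\theta<1$ chosen so that $\theta^{H-1}>4\varepsilon$, and with $n\ge A^{4H}$. ∎

**Proof of Proposition 1.** (a) For a fixed encoder, the functions in $\mathcal G$ lie in a vector space of dimension at most $d$. By Sauer's lemma they produce at most $(en/d)^d$ sign patterns on $n\ge d$ points. Shattering thus requires $2^n\le|\Phi|(en/d)^d$, which gives $n=O(d+\log|\Phi|)$.

(b) Suppose $x_1,\dots,x_n$ are shattered. For every $\sigma$, the Cauchy–Schwarz inequality gives
$$\theta n\le\sqrt{\mu(\mathcal Z)}\ \max_{p\in\Phi}\Big\|\sum_i\sigma_ip(\cdot|x_i)\Big\|_{L_2(\mu)} .$$
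For uniform $\sigma$, each norm has mean at most $\sqrt n$. It changes by at most two when one sign is flipped, so it is sub-Gaussian with variance proxy $n$. The expected maximum is therefore at most $\sqrt n+\sqrt{2n\log|\Phi|}$. Rearranging proves the claim. ∎

**Proof of Corollary 2.** Take $\mathcal X=\mathcal S\times\mathcal A$ and $\mathcal Z=\mathcal S$. Let $\Phi$ contain every transition kernel that has the stated sign property. The MDP is represented by $\Phi$ with the identity decoder. Any set that $\Phi$ shatters at margin $\theta$ is shattered by $\mathcal H$. Hence $\dim_\theta(\Phi)\le d$, and Theorem 1 applies.

For the three cases, let $\mathcal H$ consist of the signs of linear functions of a map in $\Psi$. Its VC dimension is $O(d_0+\log|\Psi|)$, by the count in Proposition 1(a). Let $u=T_h^*D(s,a)$, and let $v$ be the corresponding backup under the approximating kernel. As a function of $(s,a)$, $v$ is linear in the features. By symmetry, it suffices to show that $u\ge\theta$ implies $v>0$.

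- In case (a), $v\ge\theta-\rho>0$.
- In case (b), the ELBO is at most the log-likelihood of the model, so the relative entropy from $T_h^*(\cdot|s,a)$ to the model is at most $\Delta$. Map $s'$ to a random sign with mean $D(s')$. Data processing gives $\mathrm{kl}\big(\frac{1+u}2\,\|\,\frac{1+v}2\big)\le\Delta$. If $u\ge\theta$ and $v\le0$, the left side is at least $\mathrm{kl}\big(\frac{1+\theta}2\,\|\,\frac12\big)>\Delta$, a contradiction. A suitable $\theta$ exists because this last divergence tends to $\log2$ as $\theta\to1$.
- In case (c), $\lambda v\ge\theta-(1-\lambda)>0$. ∎

## C Auxiliary Lemmas

**Lemma 5 (Short-Horizon Evaluation).** Consider a problem with $\ell$ steps, the true dynamics and known rewards. Suppose its optimal values at all steps lie in $[-R,R]$. For $0<\gamma\le R$, the optimal action values at an observed state can be estimated so that
$$\mathbb E\max_a|\hat Q(a)-Q(a)|^2\le\gamma^2,$$
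using at most $8A^{17\ell}(R/\gamma)^3$ queries. The queries do not depend on the rewards. Consequently, for any $W$ such reward sequences, a further factor $O(\log(2W/\delta))$ suffices to estimate all the optimal values to accuracy $2\gamma$ with probability at least $1-\delta$.

*Proof.* We use induction on $\ell$ to construct, for each $j\ge1$, estimates with $\mathbb E\max_a|\hat Q(a)-Q(a)|^2\le R^24^{-j}$ at a cost of at most $A^{17\ell}8^j$ queries. For $\ell=1$, the action values are the known rewards.

Suppose the claim holds for $\ell$. Let $\hat V_i$ be the maximum of the estimates at precision $i$, and put $\hat V_0=0$. Then $\hat V_i$ has root mean squared error at most $R2^{-i}$ for every $i\ge0$.

For $\ell+1$ steps, put $I=j+\lceil\log_2(6\sqrt A)\rceil$. For each action and each $i\le I$, draw $6^{I-i}$ next states $s'_{i,l}$. Using independent recursive calls, set
$$\hat Q(a)=r(s,a)+\sum_{i=1}^I\frac1{6^{I-i}}\sum_{l=1}^{6^{I-i}}\big(\hat V_i-\hat V_{i-1}\big)(s'_{i,l}).$$

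The expectation telescopes, so the bias is at most $R2^{-I}$. The variance is at most
$$\sum_{i\le I}9R^24^{-i}\,6^{-(I-i)}\le27R^24^{-I}.$$
Summing over actions bounds the expected maximum squared error by $28AR^24^{-I}\le R^24^{-j}$. The number of queries is at most
$$A\sum_{i\le I}6^{I-i}\big(1+2A^{17\ell}8^i\big)\le12A^{17\ell+1}8^I\le12^4A^{5/2}A^{17\ell}8^j\le A^{17(\ell+1)}8^j .$$
This completes the induction. Now take the least $j\ge1$ with $R2^{-j}\le\gamma$.

For the last claim, one repetition is accurate to $2\gamma$ with probability at least $3/4$ for each reward sequence. Take medians over independent repetitions and apply a union bound. ∎

**Lemma 6 (Decoupling).** Let $\sigma$ be uniform on $\{\pm1\}^n$. Let the functions $\tilde g_\sigma$ on $[n]$ take values in a common set of at most $2m$ nonzero numbers in $[-1,1]$, with $\operatorname{sign}\tilde g_\sigma(x)=\sigma(x)$. Put $Y_i=(x_i,\tilde g_\sigma(x_i))$, where the $x_i$ are i.i.d. uniform and independent of $\sigma$.

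Call a list of i.i.d. pairs $(x,y)$ *ideal* if $x$ is uniform, $0<|y|\le1$, and $\operatorname{sign}y$ is a fair coin independent of $x$. For every integer $q\ge1$, the relative entropy from the law of $(Y_1,\dots,Y_m)$ to some mixture of ideal lists is at most
$$\Big(\frac mq+\frac{qm^2}n\Big)\log(2m).$$

*Proof.* Write $\mathsf H$ for entropy, and let
$$a_j=\mathsf H\big(\tilde g_\sigma(x_{j+1})\mid x_{j+1},Y_1,\dots,Y_j\big).$$
By exchangeability, this sequence is nonincreasing, and it lies in $[0,\log(2m)]$. So some $j\in\{0,m,\dots,(q-1)m\}$ satisfies $a_j-a_{j+m}\le\log(2m)/q$.

Condition on $Z=(Y_1,\dots,Y_j)$. The expected relative entropy from the conditional law of $(Y_{j+1},\dots,Y_{j+m})$ to the product of its marginals is
$$\sum_{i=0}^{m-1}(a_j-a_{j+i})\le\frac{m\log(2m)}q .$$

These marginals are identical, and $x$ is uniform in each. Make each marginal ideal by replacing the conditional law of the sign with a fair coin. Keep the law of $y$ given $x$ and its sign, choosing it arbitrarily when that sign has probability zero. The expected additional relative entropy per coordinate is
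$$\frac1n\sum_{x\in[n]}\big(\log2-\mathsf H(\sigma(x)\mid Z)\big)\le\frac{\mathsf H(\sigma)-\mathsf H(\sigma\mid Z)}n\le\frac{j\log(2m)}n .$$
The last inequality holds because the inputs in $Z$ are independent of $\sigma$.

Add the contributions of the $m$ coordinates and use $j\le qm$. Finally, average over $Z$ by convexity of relative entropy. The claim follows because $(Y_{j+1},\dots,Y_{j+m})$ has the same law as $(Y_1,\dots,Y_m)$. ∎
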